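# Kernel Change-point Localization: the Exact Minimax Risk for Small Smooth Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, constant included, the minimax mean squared error for locating a change between two unknown distributions. The $n$ observations are independent, with a single change away from the ends. Both distributions lie in a shrinking neighbourhood of a reference law. Their difference has norm at least $\rho$ and belongs to a kernel ellipsoid (bounded kernel, doubling spectrum, source exponent above $1/2$). The minimax risk is asymptotic to $16\zeta(3)/J^2$, where $J$ is $\rho^2$ minus the value of a variational problem of Pinsker type. This holds whenever $nJ\to\infty$, even for changes too small for their shape to be estimated. The bound is attained by a kernel Fisher discriminant whose spectral filter interpolates between Ermakov's filter for testing and Pinsker's filter for estimation. The filter and the kernel can both be learned at no asymptotic cost, once $nJ$ dominates $\log\log n$ and the logarithm of the number of candidate kernels.

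## 1 Introduction

A change-point method has to decide whether a signal changes, and to say where. Harchaoui, Bach and Moulines [1] proposed to do both by scanning a regularized kernel Fisher discriminant ratio. Their theory concerns the first task. Accuracy of the location was supported by experiments, and learning the regularization and the kernel was left open.

Two neighbouring problems have exact solutions on ellipsoids. Pinsker [2] found the minimax risk for estimating a signal, and Ermakov [3] the minimax power for detecting it. For localization, the exact answer is classical when the two distributions are *known*. A small change of chi-square size $\rho^2$ can then be located with mean squared error $16\zeta(3)/\rho^4$, where $\zeta$ is the Riemann zeta function [4, 5]. For small changes in a nonparametric class, the results we know of give only rates.

We solve this third problem for kernel ellipsoids, under the assumptions listed in the abstract. Not knowing the distributions replaces $\rho^2$ by

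$$J=\text{energy of the change}-\text{least favourable risk of estimating it}.$$

The formula remains exact when the two terms nearly cancel. In that range the change can be located although its shape cannot be estimated. The optimal procedure is a kernel Fisher discriminant, with a new filter in place of the ridge and a weighted mean in place of the running maximum.

Section 2 states the minimax theorem, and Section 3 builds the adaptive estimator. Sections 4 and 5 prove the lower and upper bounds. Section 6 gives explicit constants, limits on adaptation and confidence intervals, and discusses earlier work.

## 2 Change-point localization

**Model**  The observations are independent, with $X_1,\dots,X_k\sim P$ and $X_{k+1},\dots,X_n\sim Q$. The integer $k$ lies in $\mathcal T_n=[un,(1-u)n]$, for a fixed $u\in(0,1/2)$. Put $m_k=k(n-k)/n$.

**Kernel ellipsoids**  Let $\kappa$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$, and assume

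**(A1)** $\kappa(x,x)\le1$ for all $x$.

Fix a probability measure $\nu$. Define $S:\mathcal H\to L^2(\nu)$ by $Sh=h-\nu h$, so that $\Sigma=S^*S$ is the covariance operator of $\nu$. We suppose $\Sigma\ne0$. Let $\lambda_1\ge\lambda_2\ge\dots$ be its positive eigenvalues, and $e_j$ the corresponding orthonormal eigenfunctions of $SS^*$. Put $b_j=\lambda_j^{-2r}$.

The class $\mathcal C_n$ consists of the pairs $(P,Q)$ whose $\nu$-densities take values in $[1-\delta_n,1+\delta_n]$ and satisfy

$$f:=\frac{d(Q-P)}{d\nu}=\sum_j\theta_je_j,\qquad \sum_j\theta_j^2\ge\rho_n^2,\qquad \sum_jb_j\theta_j^2\le R^2 .$$

Only the difference of the densities is required to be smooth. We assume:

**(B1)** The counting function $\mathcal N(\gamma)=\#\{j:\lambda_j\ge\gamma\}$ satisfies $\mathcal N(\gamma/2)\le C\mathcal N(\gamma)$ for $0<\gamma\le\lambda_1$.

**(B2)** $R>0$ is fixed, $r=r_n$ stays in a compact subset of $(1/2,\infty)$, $\delta_n\to0$, and $\rho_n^{1-1/(2r)}=o(\delta_n)$.

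Assumption (B1) covers finite rank, polynomial decay and exponential decay. By (A1),

$$\|f\|_\infty\le2\Big(\sum_j\theta_j^2/\lambda_j\Big)^{1/2}.\tag{1}$$

Thus the last part of (B2) leaves room for every element of the ellipsoid with norm of order $\rho_n$. We often drop the index $n$. Unmarked norms of functions are in $L^2(\nu)$.

**Effective information**  Let $\varphi(x)=x^2/(1+x)$, and define

$$J(m;x,y)=\inf\Big\{\frac1m\sum_j\varphi(mv_j):\ v_j\ge0,\ \sum_jv_j\ge x,\ \sum_jb_jv_j\le y\Big\}.$$

Put $J_n(m)=J(m;\rho^2,R^2)$ and $\Lambda_n=nJ_n(n)$. Equivalently,

$$J_n(m)=\rho^2-\sup\Big\{\sum_j\frac{v_j}{1+mv_j}:\ v_j\ge0,\ \sum_jv_j=\rho^2,\ \sum_jb_jv_j\le R^2\Big\}.$$

The supremum is Pinsker's variational problem with one extra constraint, on the energy. For large $n$ we have $J_n\le\rho^2$, and

$$J_n(m')\le J_n(m)\le (m/m')J_n(m')\qquad(m'\le m).\tag{2}$$

**Theorem 1** *Assume (A1), (B1), (B2) and $\Lambda_n\to\infty$. Then*

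$$\inf_{\hat k}\ \sup_{(P,Q)\in\mathcal C_n,\ k\in\mathcal T_n}J_n(m_k)^2\,\mathbb E(\hat k-k)^2\ \longrightarrow\ 16\zeta(3),$$

*where the infimum is over all estimators, including those that know the class.*

The constant is a second moment. For a two-sided standard Brownian motion $\mathbf W$, put

$$\xi=\frac{\int_{\mathbb R} t\,e^{\mathbf W(t)-|t|/2}\,dt}{\int_{\mathbb R} e^{\mathbf W(t)-|t|/2}\,dt}.\tag{3}$$

Rubin and Song [5] proved that $\mathbb E\xi^2=16\zeta(3)$.

## 3 An efficient kernel change-point estimator

**Spectral filter**  For a function $h$, let $\Delta(h)=Qh-Ph$ and $V(h)=\operatorname{Var}_\nu h$. Its Fisher ratio $\Delta^2/V$ is at least its *gain*

$$G(h)=2\Delta(h)-V(h)=\|f\|^2-\operatorname{Var}_\nu(h-f).$$

We seek a discriminant with gain $J$ throughout the class. Convex duality leads to the filters

$$w_{\alpha,\gamma,r}(\lambda)=1-\sqrt{1-\alpha\big(1-(\gamma/\lambda)^{2r}\big)_+}\,,\qquad 0<\alpha\le1 .\tag{4}$$

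For $\alpha=1$ this is Pinsker's filter $(1-(\gamma/\lambda)^r)_+$. As $\alpha\to0$ it becomes proportional to Ermakov's filter $(1-(\gamma/\lambda)^{2r})_+$.

**Lemma 2** *Assume (A1), (B1), (B2). Put $J=J_n(m)$ and $d=\#\{j:b_j\le R^2/\rho^2\}$, and fix $\varepsilon\in(0,1/10)$. For large $n$, uniformly in $m\ge1$:*

*(i) $J\asymp\rho^4/(\rho^2+d/m)$.*

*(ii) $J(m;(1+3\varepsilon)\rho^2,(1-\varepsilon)R^2)\le(1+C\varepsilon)J$, with $C$ independent of $\varepsilon$.*

*(iii) There are $\alpha_*\in(0,1]$ and $\gamma_*$, with $\alpha_*\asymp J/\rho^2$ and $\gamma_*\asymp_\varepsilon\rho^{1/r}$, such that $w_*=w_{\alpha_*,\gamma_*,r}$ satisfies*

$$\alpha_*\rho^2-\alpha_*\gamma_*^{2r}R^2-\frac1m\sum_jw_*(\lambda_j)^2\ge(1-\varepsilon)J.\tag{5}$$

*Proof.* (i) For the upper bound, spread the mass $\rho^2$ evenly over the first $d$ coordinates. Conversely, any feasible $v$ puts mass at least $\rho^2/2$ on the coordinates with $b_j\le2R^2/\rho^2$. There are at most $Cd$ of these by (B1), and Jensen's inequality gives the lower bound. The same argument shows that multiplying $\rho$ or $R$ by a constant changes $J$ by a bounded factor.

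(ii) The function $J(m;\cdot,\cdot)$ is convex, and the point considered is $(1-3\varepsilon)(\rho^2,R^2)+3\varepsilon(2\rho^2,2R^2/3)$.

(iii) This convex function is finite near $(\rho^2,R^2)$, so it has a subgradient $(\alpha_0,-\beta_0)$ there. Monotonicity gives $\alpha_0,\beta_0\ge0$. For every finitely supported $v\ge0$,

$$\frac1m\sum_j\varphi(mv_j)\ge J+\alpha_0\Big(\sum_jv_j-\rho^2\Big)-\beta_0\Big(\sum_jb_jv_j-R^2\Big).$$

Optimizing over $v$ gives

$$J\le\alpha_0\rho^2-\beta_0R^2-\frac1m\sum_j\varphi^*(\alpha_0-\beta_0b_j).$$

Here $\varphi^*(y)=\sup_{x\ge0}\{xy-\varphi(x)\}$ equals $(1-\sqrt{1-y_+})^2$ for $y\le1$, and is infinite for $y>1$. It follows that

$$J+\beta_0R^2\le\alpha_0\rho^2\le J(m;2\rho^2,R^2)\le CJ,\qquad \alpha_0\le1+\beta_0b_1\le1+CJ .$$

Take $\alpha_*=\min(\alpha_0,1)$ and $\alpha_*\gamma_*^{2r}=\beta_0+\varepsilon J/(2R^2)$. This does not increase the terms $\varphi^*$, and lowers the linear part by at most $CJ\rho^2+\varepsilon J/2$. ∎

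**Learning a score**  Choose a positive sequence $\omega_n\to0$, and set

$$q=\lfloor\min(\omega_n^{-1/20},\log n)\rfloor,\qquad \eta=1/q,\qquad N=\lfloor\eta n\rfloor,\qquad N_0=\lfloor\eta^2n\rfloor .$$

Let $\mathcal K_n$ be a finite dictionary of kernels satisfying (A1). The list $\mathcal L_n$ contains all $(\kappa,\alpha,\gamma,r')$ with $\kappa\in\mathcal K_n$, with $\alpha,\gamma\in[1/n,1]$ integer powers of $1+\eta$, and with $r'\in\{\eta,2\eta,\dots,1/\eta\}$. Given a left sample and a right sample, proceed as follows.

1. Reserve $N_0$ left observations for the centred empirical covariance operator $\hat\Sigma$. Reserve $N_0$ further observations on each side for validation. The rest give the empirical mean elements $\hat\mu_P,\hat\mu_Q$.
2. For each entry of the list, put $\psi(\lambda)=w_{\alpha,\gamma,r'}(\lambda)/\lambda$, with $\psi(0)=0$, and form the discriminant
$$h=\psi(\hat\Sigma)(\hat\mu_Q-\hat\mu_P).$$
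Subtract its mean over the covariance sample, and clip the result to $[-\eta^2,\eta^2]$.
3. On the validation samples, compute the right mean minus the left mean, $\hat\Delta$, the midpoint $\hat c$ of the two means, and the average $\hat V$ of the two variances. Keep a candidate $h$ that maximizes $2\hat\Delta-\hat V$.
4. Return the score $\ell(x)=\hat\Delta\,(\hat c-h(x))/(\hat V+\eta\hat\Delta)$.

**Scanning**  To scan indices $i_1<\dots<i_L$ with a score $\ell$, compute

$$U_t=\sum_{j\le t}\ell(X_{i_j}),\qquad \hat t=\frac{\sum_{t=1}^L t\,e^{U_t}}{\sum_{t=1}^Le^{U_t}},$$

and return $i_{\lfloor\hat t\rfloor}$.

**Two passes**  First learn a score from the first $N$ and the last $N$ observations, and scan the multiples of $q$ between them. Call the result $\tilde k$, and discard all observations used so far.

Then learn a new score from the remaining observations to the left of $\tilde k-N$ and to the right of $\tilde k+N$. Scan the remaining indices in $[\tilde k-N,\tilde k+N]$ to obtain $\hat k$. If any step is undefined, return $\hat k=1$.

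**Theorem 3** *The estimator $\hat k$ uses only the data, $\omega_n$ and $\mathcal K_n$. Let $\kappa$ be a fixed kernel that belongs to $\mathcal K_n$ for large $n$. Assume (A1), (B1), (B2), and*

$$\delta_n\le\omega_n,\qquad \log|\mathcal K_n|+\log\log n\le\omega_n\Lambda_n .$$

*Then $\sup_{\mathcal C_n,\mathcal T_n}J_n(m_k)^2\,\mathbb E(\hat k-k)^2\to16\zeta(3)$.*

In particular, $\nu$, $r$, $R$, $\rho_n$ and $u$ need not be known.

## 4 Lower bound

We put a nearly Gaussian prior on $f$ and confine $k$ to a window of length of order $1/J$. The data outside the window give a posterior mean $\hat f$, whose expected energy is at most about $J$. The residual $f-\hat f$ may be far larger than $\hat f$. The main point is that it is spread over so many directions that the window cannot detect it. The problem then reduces to one with known distributions.

**Proposition 4** *Under the assumptions of Theorem 1, the lower limit of the normalized minimax risk is at least $16\zeta(3)$.*

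*Proof.* Fix $\tau\in(u,1-u)$, $\varepsilon\in(0,1/10)$ and $T>0$. Put $m=\tau(1-\tau)n$, $J=J_n(m)$ and $L=\lfloor T/J\rfloor$. Then $m\rho^2\ge mJ\to\infty$ and $L=o(n)$.

Let $k$ be uniform on the integers within distance $L$ of $k_0=\lfloor\tau n\rfloor$. By (2), $J_n(m_k)\sim J$ there. We may restrict estimators to this interval, so the loss $J^2(\hat k-k)^2$ is at most $4T^2$.

**Step 1: the prior.** By Lemma 2(ii), there is $v\ge0$ with $\sum v_j=(1+3\varepsilon)\rho^2$ and

$$\sum_jb_jv_j\le(1-\varepsilon)R^2,\qquad \frac1m\sum_j\varphi(mv_j)\le(1+C\varepsilon)J.\tag{6}$$

Set $v_j=0$ whenever $b_j>R^2/(\varepsilon\rho^2)$. This removes mass at most $\varepsilon\rho^2$ and leaves finitely many nonzero coordinates.

Let $\mathcal R=\{j:0<mv_j\le1/\varepsilon\}$. For $j\in\mathcal R$, draw $\theta_j\sim N(0,v_j)$, independently of each other and of $k$. Call this random vector $\vartheta$. For $j\notin\mathcal R$, set $\theta_j=\sqrt{v_j}$. Then

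$$\operatorname{Var}\sum_j\theta_j^2\le\frac{4\rho^2}{\varepsilon m}=o(\rho^4),\qquad \operatorname{Var}\sum_jb_j\theta_j^2\le\frac{2R^4}{\varepsilon^2m\rho^2}=o(1).$$

So both constraints on $\theta$ hold with probability tending to one. Gaussian concentration gives $\mathbb P(\|\vartheta\|>2\rho)\le e^{-c\varepsilon m\rho^2}$. By Cauchy–Schwarz,

$$\mathbb E\big[\|\vartheta\|^2;\ \|\vartheta\|>2\rho\big]=O(1/m)=o(J).\tag{7}$$

Our prior is this law conditioned on $\|\vartheta\|\le2\rho$, with

$$P=(1-(1-\tau)f)\nu,\qquad Q=(1+\tau f)\nu .$$

By (1), $\|f\|_\infty\le C_\varepsilon\rho^{1-1/(2r)}\le\delta$ on its support. Hence the prior gives $\mathcal C_n$ probability $1-o(1)$. Since the loss is bounded, it suffices to bound the Bayes risk from below.

**Step 2: what can be learned outside the window.** Let $D$ consist of the $X_i$ with $i\le k_0-L$ or $i>k_0+L$. Its law does not depend on $k$. Let $\hat\vartheta$ and $\hat f$ be the posterior means given $D$. We claim that, for large $n$,

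$$\mathbb E\|\hat f\|^2\le(1+C\varepsilon)J,\tag{8}$$

with $C$ independent of $\varepsilon$ and $T$.

Extend the model to all $\vartheta$ by first projecting $\vartheta$ on the ball of radius $2\rho$. The projection is 1-Lipschitz. So the Fisher information of $D$ for each coordinate is at most

$$m'=\frac{n\tau(1-\tau)^2+n(1-\tau)\tau^2}{1-\delta}=\frac m{1-\delta}.$$

Write $\mathbb E_0$ for expectation under the unconditioned Gaussian prior in the extended model. The van Trees inequality [6] bounds the Bayes squared error below by the inverse of the sum of the model and prior informations. Thus $\mathbb E_0(\hat\vartheta_j-\vartheta_j)^2\ge(m'+1/v_j)^{-1}$, and therefore

$$\mathbb E_0\big[2\langle\hat\vartheta,\vartheta\rangle-\|\hat\vartheta\|^2\big]\le\sum_{j\in\mathcal R}\frac{m'v_j^2}{1+m'v_j}.$$

The event $\|\vartheta\|\le2\rho$ contributes $(1-o(1))\mathbb E\|\hat\vartheta\|^2$ to the left side. Its complement contributes $o(J)$, by (7) and $\|\hat\vartheta\|\le2\rho$. Finally, $v_j\le(1+\varepsilon)\varphi(mv_j)/m$ for $j\notin\mathcal R$. Together with (6), this proves (8).

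**Step 3: the residual is invisible inside the window.** Fix $D$ and $k$. The $2L$ window observations have densities $1+c_if$, where $c_i\in\{-(1-\tau),\tau\}$. We compare their posterior mixture with the product of the densities $1+c_i\hat f$.

Let $g,g'$ be independent posterior copies of $f-\hat f$, identified with their coefficient vectors on $\mathcal R$. The chi-square divergence satisfies

$$1+\chi^2=\mathbb E\prod_i\Big(1+c_i^2\int\frac{gg'}{1+c_i\hat f}\,d\nu\Big)\le\mathbb E\exp(g^\top Mg'),$$

for a matrix $M$ with $0\preceq M\preceq4L\,\mathrm I$. We used that every factor of the product is nonnegative.

The likelihood of $D$ is a product of positive affine functions of $\vartheta$, and the prior is a Gaussian restricted to a convex set. So the posterior has a log-concave density with respect to $N(0,\Gamma)$, where $\Gamma=\operatorname{diag}(v_j)_{j\in\mathcal R}$. The same holds for its exponential tilts. By the Brascamp–Lieb inequality [7], all these laws have covariance at most $\Gamma$. Consequently,

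$$\mathbb Ee^{a^\top g}\le e^{a^\top\Gamma a/2}\qquad\text{for all }a .$$

We may therefore replace $g$, and then $g'$, by independent $N(0,\Gamma)$ vectors in the upper bound. With $H=\Gamma^{1/2}M\Gamma^{1/2}\preceq4L\Gamma$, (6) gives

$$\operatorname{Tr}H^2\le16L^2\sum_{j\in\mathcal R}v_j^2\le\frac{C_\varepsilon L^2J}{m}\le\frac{C_\varepsilon T^2}{mJ}\to0 .$$

Hence $1+\chi^2\le\det(\mathrm I-H^2)^{-1/2}\to1$, uniformly in $D$ and $k$. Up to $o(1)$, the conditional Bayes risk is thus that of a change between the *known* densities $1-(1-\tau)\hat f$ and $1+\tau\hat f$.

**Step 4: the Brownian limit.** Let $B(T,x)$ be the Bayes squared error for a uniform $t_0\in[-T,T]$, when one observes $\sqrt x\,1\{t>t_0\}\,dt+d\mathbf W(t)$ on $[-T,T]$.

For the two known densities, the log-likelihood ratio of one observation is uniformly $o(1)$. Its means are $\pm(1+o(1))\|\hat f\|^2/2$, and its variances are $(1+o(1))\|\hat f\|^2$. The rescaled posterior variance is a bounded continuous functional of the log-likelihood process. By Donsker's theorem, the normalized conditional Bayes risk tends to $B(T,x)$ along any sequence with $\|\hat f\|^2/J\to x$.

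By (8), every subsequence has a further subsequence along which $\|\hat f\|^2/J$ converges in law to some $x_\infty$, with $\mathbb Ex_\infty\le1+C\varepsilon$. Adding noise shows that $B(T,\cdot)$ is nonincreasing, and scaling gives $B(T,x)=B(Tx,1)/x^2$. By Jensen's inequality, the limiting risk is at least

$$\mathbb EB(T,x_\infty+\varepsilon)\ge\frac{\inf_{T'\ge T\varepsilon}B(T',1)}{(1+C\varepsilon+\varepsilon)^2}.$$

When $x=1$, the error of the posterior mean has the law of (3) with both integrals restricted to $[-T'-t_0,T'-t_0]$. Fatou's lemma gives $\liminf_{T'\to\infty}B(T',1)\ge\mathbb E\xi^2$. Let $T\to\infty$, and then $\varepsilon\to0$. ∎

## 5 Efficiency

We show that the learned score behaves like a log-likelihood ratio with information at least about $J$. We then analyse the scan as a random walk.

**Conventions**  Theorem 1 allows $\Lambda_n$ to diverge arbitrarily slowly, but the class is known. For that theorem we take $\omega_n=\max(\delta_n,\Lambda_n^{-1/2})$ and shorten the list. We use only the true $\kappa$ and $r$, and the grid values of $\alpha$ and $\gamma$ within a factor $\eta^{-2}$ of $J_n(n)/\rho^2$ and $\rho^{1/r}$ respectively. This leaves $O(\eta^{-3})$ entries. In both theorems, then,

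$$\delta\le\omega\le\eta^{20},\qquad 1+\log|\mathcal L_n|=O(\omega\Lambda),\qquad \eta\ge\max\big(c\Lambda^{-1/20},1/\log n\big).\tag{9}$$

An event is *overwhelming* if its complement has probability $O(\Lambda^{-p})$ for every $p$. All bounds are uniform over the class, and all $o(1)$ terms have deterministic bounds. Note that $\Lambda\le n$ for large $n$.

We use two concentration inequalities for independent centred summands $Y_i$ of norm at most $b$.

* For self-adjoint Hilbert–Schmidt operators with $\sum\mathbb EY_i^2\preceq\Omega$, and for $t\ge\|\Omega\|^{1/2}+b/3$ [8, 9],
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|>t\Big)\le C\,\frac{\operatorname{Tr}\Omega}{\|\Omega\|}\exp\Big(-\frac{t^2/2}{\|\Omega\|+bt/3}\Big).\tag{10}$$
* For Hilbert-space vectors whose sum $Z$ has covariance of norm at most $\sigma^2$, and for $\varepsilon',x>0$ [10],
$$\mathbb P\big(\|Z\|>(1+\varepsilon')\mathbb E\|Z\|+\sigma\sqrt{2x}+C_{\varepsilon'}bx\big)\le e^{-x}.\tag{11}$$

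**Proposition 5** *In the setting of Theorem 1 or 3, learn a score from $n_1\ge N$ draws of $P$ and $n_2\ge N$ draws of $Q$, with $n_1+n_2\le n$. Put $m=n_1n_2/(n_1+n_2)$ and $J=J_n(m)$, and fix $\varepsilon\in(0,1/10)$. On an overwhelming event, there are numbers $I\ge(1-4\varepsilon)J$ and $z\in[1-C\eta I/J,\,1]$ such that*

$$|\ell|\le2\eta,\qquad P\ell\sim I/2,\qquad Q\ell\sim-I/2,\qquad \operatorname{Var}_P\ell\sim\operatorname{Var}_Q\ell\sim zI .$$

*Proof.* By (2) and (9), $J\ge c\eta J_n(n)$ and $mJ\ge c\Lambda^{9/10}$.

The list contains an entry with the true kernel, $\alpha\sim\alpha_*$, $\gamma\sim\gamma_*$ and $r'-r\to0$. Let $w$ be its filter. We have

$$\frac{w(\lambda)}\alpha=\frac{x}{1+\sqrt{1-\alpha x}},\qquad x=\big(1-(\gamma/\lambda)^{2r'}\big)_+ .$$

This expression is uniformly continuous in $(\alpha,r',\gamma/\lambda)$, for $\alpha\in[0,1]$ and $r'$ in a compact subset of $(0,\infty)$. Hence $\sup|w-w_*|=o(\alpha)$. By (B1), (B2) and Lemma 2, for large $n$,

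$$\sqrt\gamma\ge\rho\ge\sqrt J,\qquad \gamma N_0\ge n^{c},\qquad \mathcal N(\gamma/2)=O(d),\qquad \alpha\rho^2+\alpha^2d/m=O(J).\tag{12}$$

The second bound uses $n\rho^2\ge1$ and $r>1/2$. Steps 1–3 concern this entry.

**Step 1: the empirical filter.** Put $A=(\Sigma+\gamma)^{1/2}$ and $\hat A=(\hat\Sigma+\gamma)^{1/2}$. The covariance operators of $P$ and $Q$ lie between $(1-\delta)\Sigma$ and $(1+\delta)\Sigma$.

The vectors $y_i=A^{-1}(\kappa(X_i,\cdot)-\mu_P)$ of the covariance sample have squared norm at most $4/\gamma$. Apply (10) to $(y_i\otimes y_i-\mathbb E\,y_i\otimes y_i)/N_0$, with $b=4/(\gamma N_0)$ and $\Omega=b\,\mathbb E\,y_1\otimes y_1$. Apply (11) to the mean element $\hat\mu_0$ of the same sample. On an overwhelming event,

$$\|\hat\mu_0-\mu_P\|_{\mathcal H}^2=o(\gamma),\qquad \|A^{-1}(\hat\Sigma-\Sigma)A^{-1}\|=o(1).\tag{13}$$

Condition on a covariance sample satisfying (13). Then $E:=A\hat A^{-2}A$ satisfies $\|E-\mathrm I\|=o(1)$.

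Write $(\lambda+\gamma)\psi(\lambda)=\alpha F(\gamma/(\lambda+\gamma))$. The functions $F$ obtained in this way are bounded by $2$ and equicontinuous on $[0,1]$. For every fixed integer $j\ge0$,

$$A\hat A^{-1}(\gamma\hat A^{-2})^j\hat A^{-1}A=E(\gamma A^{-2}E)^j=(\gamma A^{-2})^j+o(1)$$

in operator norm. Approximating $F$ uniformly by its Bernstein polynomials, and using $\|A\hat A^{-1}\|\to1$, we get

$$\|A\psi(\hat\Sigma)A-A\psi(\Sigma)A\|=o(\alpha),\qquad \|A\psi(\hat\Sigma)A\|\le3\alpha .$$

Let $\hat W=S\psi(\hat\Sigma)S^*$ and $W=w_*(SS^*)$. Since $\|SA^{-1}\|\le1$, we have $\|\hat W-W\|=o(\alpha)$. By (13) and the min–max principle, both operators have rank at most $\mathcal N(\gamma/2)$. With (12), this yields

$$\frac1m\operatorname{Tr}\hat W^2=\frac1m\sum_jw_*(\lambda_j)^2+o(J).\tag{14}$$

**Step 2: the gain.** Since $\mu_Q-\mu_P=S^*f$, the discriminant satisfies $Sh=\hat Wf+Z$. Here $Z$ is a sum of independent centred vectors of norm at most $C\alpha/(m\sqrt\gamma)$, and its covariance is at most $(1+o(1))\hat W^2/m$. Expanding,

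$$G(h)=\langle(2\hat W-\hat W^2)f,f\rangle+2\langle Z,f-\hat Wf\rangle-\|Z\|^2 .$$

By (4), $2w_*(\lambda_j)-w_*(\lambda_j)^2\ge\alpha_*(1-\gamma_*^{2r}b_j)$. So the first term is at least $(1-o(1))\alpha_*\|f\|^2-\alpha_*\gamma_*^{2r}R^2$.

Fix $\varepsilon'>0$. By Bernstein's inequality, the second term has absolute value at most $\varepsilon'\alpha_*\|f\|^2$, except with probability

$$2\exp\{-c\min(m\|f\|^2,\ m\sqrt\gamma\,\|f\|)\}\le2e^{-cmJ}.$$

Apply (11) with $x=cmJ$ and $c$ small. By (12) and (14), the bound $\|Z\|^2\le m^{-1}\sum_jw_*(\lambda_j)^2+\varepsilon'J$ holds on an overwhelming event. Taking $\varepsilon'$ small and using (5), we conclude that

$$G(h)\ge(1-2\varepsilon)J+\tfrac12\alpha_*(\|f\|^2-\rho^2),\qquad V(h)\le C(\alpha\|f\|^2+J)\le C'G(h).\tag{15}$$

**Step 3: clipping.** The function $h$ lies in the spectral subspace where $\hat\Sigma\succeq\gamma$. So (13) gives $\gamma\|h\|_{\mathcal H}^2\le2V(h)$. The mean of $h$ over the covariance sample thus differs from $\nu h$ by at most

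$$\|h\|_{\mathcal H}\|\hat\mu_0-\mu_P\|_{\mathcal H}+\delta\sqrt{V(h)}=o(\|f\|)=o(\delta).$$

After centring, the candidate is therefore $Sh+c_0$ with $|c_0|\le\delta$. As $|f+c_0|\le3\delta\le\eta^2$, clipping does not increase its pointwise distance to $f+c_0$, so it does not decrease the gain. Nor does it increase the variance. The clipped candidate thus has $G\ge(1-2\varepsilon)J$ and $V\le C'G$.

**Step 4: validation.** Condition on all candidates, which are bounded by $1$. Apply Bernstein's inequality to their validation means and centred second moments, at level $e^{-x}$ with $x=\eta^4N_0J\ge c\eta^7\Lambda$. By (9), $x\ge c\Lambda^{1/2}$ and $\log|\mathcal L_n|=o(x)$. So on an overwhelming event, every candidate satisfies

$$|\hat\Delta-\Delta|+|\hat V-V|+|\hat c-(Ph+Qh)/2|\le C\eta^2(V+J).\tag{16}$$

The candidate of Step 3 then has $2\hat\Delta-\hat V\ge(1-3\varepsilon)J$, and so does the selected one. For the selected candidate, (16) now implies

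$$V+J\le C\Delta,\qquad V+\eta\Delta\le(2+o(1))\Delta-(1-3\varepsilon)J .$$

Put $I=\Delta^2/(V+\eta\Delta)$ and $z=V/(V+\eta\Delta)$. Whenever the denominator is positive, $\Delta^2/(2a\Delta-y)\ge y/a^2$. Hence $I\ge(1-4\varepsilon)J$. Also $1-z=\eta I/\Delta\le C\eta I/J$.

The errors in (16) are $O(\eta^2\Delta)$. Therefore the multiplier $\hat\Delta/(\hat V+\eta\hat\Delta)$ is asymptotic to $I/\Delta$, and it is at most $1/\eta$. Moreover $\hat c-Ph\sim\Delta/2$ and $\hat c-Qh\sim-\Delta/2$. All the claims follow. ∎

**Lemma 6** *Scan $L$ independent observations, with a change after rank $t_0$, using a deterministic score. Suppose that $\|\ell\|_\infty\to0$, $P\ell\sim I/2$, $Q\ell\sim-I/2$, both variances are at most $(1+o(1))I$, and $I\min(t_0,L-t_0)\to\infty$. Then all moments of $I|\hat t-t_0|$ are bounded. If both variances are asymptotic to $I$, then $I^2\,\mathbb E(\hat t-t_0)^2\to16\zeta(3)$.*

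*Proof.* Note that $I\to0$. Put $Z_t=e^{U_t-U_{t_0}}$. By Taylor expansion, each increment $y$ of $\log Z_t$ away from $t_0$ satisfies $\mathbb Ee^{y/2}\le e^{-I/9}$ and $\mathbb Ee^{-y}\le e^{2I}$.

By the first bound and Ville's inequality on each side, $Y=\max_tZ_te^{2I|t-t_0|/9}$ satisfies $\mathbb P(Y>x)\le2x^{-1/2}$. By Jensen's inequality, $Y'=(I\sum_tZ_t)^{-1}$ is at most the average of $Z_t^{-1}$ over the first $\lceil1/I\rceil$ ranks after $t_0$. The second bound then gives $\mathbb EY'\le e^4$.

The normalized weights $Z_t/\sum_sZ_s$ give mass at most $CYY'e^{-2x/9}$ to the set $\{I|t-t_0|>x\}$. Hence

$$I|\hat t-t_0|\le C(1+\log^+Y+\log^+Y'),$$

and all moments are bounded.

If the variances are asymptotic to $I$, Donsker's theorem shows that $\log Z_{t_0+\lfloor s/I\rfloor}$ converges in law to $\mathbf W(s)-|s|/2$ on compact sets. The tail bound on the weights gives $I(\hat t-t_0)\Rightarrow\xi$. The moment bounds give convergence of second moments. ∎

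**Proof of Theorems 1 and 3.** In the first pass, Proposition 5 gives $I\ge c\eta J_n(n)$ on an overwhelming event. The score is independent of the scanned data, and $|\tilde k-k|\le q(|\hat t-t_0|+2)$. On that event, Lemma 6 bounds the conditional probability of $|\tilde k-k|>N/2$ by $C_p(\eta^3\Lambda)^{-p}$, for every $p$. By (9), the event $|\tilde k-k|\le N/2$ is overwhelming.

Condition on first-pass data in this event. The second-pass training samples are then pure samples from $P$ and $Q$, with $m\sim m_k$. They are independent of the scanned data, which extend at least $N/3$ ranks on each side of the change. Moreover,

$$|\hat k-k|\le(1+o(1))|\hat t-t_0|+O(1).$$

Take any sequence of parameters and of scores in the event of Proposition 5. Pass to a subsequence along which $I/J$ either diverges or stays bounded. In the first case, Lemma 6 shows that the normalized conditional risk tends to zero. In the second, $z\to1$, and its upper limit is at most $16\zeta(3)/(1-4\varepsilon)^2$.

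The normalized loss never exceeds $\Lambda^2$, so the excluded events contribute $o(1)$. Letting $\varepsilon\to0$ gives the upper bound in both theorems. Proposition 4 gives the lower bound. ∎

## 6 Extensions and related works

**Explicit constants**  For polynomial spectra, Theorem 1 applies as soon as $\rho$ exceeds the order of the minimax testing rate.

**Corollary 7** *Assume (A1) and (B2) with $r$ fixed. Let $\lambda_j\sim j^{-a}$ and $s=ar$. Then $\Lambda_n\to\infty$ if and only if $\rho\gg n^{-2s/(4s+1)}$. For $m\asymp n$,*

$$J_n(m)\sim\begin{cases}\dfrac{2(2s+1)}{(4s+1)^{1+1/(2s)}}\;m\,R^{-1/s}\rho^{4+1/s}&\text{if }\rho\ll n^{-s/(2s+1)},\\[2mm] \rho^2&\text{if }\rho\gg n^{-s/(2s+1)}.\end{cases}$$

*Proof.* Here $d\asymp\rho^{-1/s}$, so the first claim follows from Lemma 2(i). If $m\rho^2/d\to\infty$, repeat the Jensen argument of that lemma with cutoff $R^2/(\varepsilon\rho^2)$. This gives $J\ge(1-\varepsilon-o(1))\rho^2$.

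Suppose $m\rho^2/d\to0$. Put $\gamma^{-2r}=(4s+1)R^2/\rho^2$, $d_1=\gamma^{-1/a}$ and $x_j=(1-\gamma^{2r}b_j)_+$. Riemann sums give

$$\sum_j x_j\sim\frac{2s\,d_1}{2s+1},\qquad \sum_j x_j^2\sim\frac{8s^2d_1}{(2s+1)(4s+1)},\qquad \frac{\sum_j b_jx_j}{\sum_j x_j}\sim\frac{R^2}{\rho^2}.$$

For the upper bound, take $v_j=\rho^2x_j/\sum_i x_i$, and use $\varphi(x)\le x^2$ and Lemma 2(ii). For the lower bound, $\varphi(x)\ge(2w-w^2)x-w^2$ shows that the left side of (5) is at most $J$, for any parameters. As $\alpha\to0$, that side equals

$$\frac{4s}{4s+1}\,\alpha\rho^2-(1+o(1))\frac{\alpha^2}{4m}\sum_jx_j^2 .$$

Optimize over $\alpha\asymp m\rho^2/d$. Both bounds are asymptotic to $2(2s+1)m\rho^4/((4s+1)d_1)$. ∎

**Limits of localization and adaptation**  The condition $\Lambda_n\to\infty$ in Theorem 1 and the term $\log\log n$ in Theorem 3 cannot be dropped.

**Proposition 8** *Assume (A1), and take $\delta_n=1/\log n$.*

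*(i) Under (B1) and (B2), if $\Lambda_n$ is bounded, no estimator has maximal mean squared error $o(n^2)$.*

*(ii) Let $\lambda_j\asymp j^{-a}$ and $1/2<r_1<r_2$. For each $r\in[r_1,r_2]$, define $\rho_n$ by $\Lambda_n=c_0\log\log n$. If $c_0$ is small enough, every estimator errs by at least $(1-2u)n/3$ with probability at least $1/2-o(1)$, for some such $r$, some pair in its class and some $k\in\mathcal T_n$.*

*Proof.* (i) Suppose the risk is at most $t_n^2n^2$, with $t_n\to0$. Shrink the class by increasing $\rho$ until $\Lambda_n=\min(t_n^{-1/2},\log n)$. Since $\operatorname{Tr}\Sigma\le1$, we have $d\le(R/\rho)^{1/r}$. Lemma 2(i) then gives $\rho\le n^{-c}$, so (B2) still holds. Theorem 1 bounds the risk below by $ct_nn^2$, a contradiction.

(ii) By Lemma 2(i), $n^2\rho^4/d\asymp\Lambda_n$ and $d^{4ar+1}\asymp n^2/\Lambda_n$, uniformly in $r$. Take $K=\lfloor\sqrt{\log n}\rfloor$ equally spaced values of $r$. Their blocks of indices $(d/2,d]$ are disjoint for large $n$.

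Choose one block uniformly, and spread the energy $\rho^2$ evenly over it with independent random signs. Set $P=\nu$ and $Q=(1+f)\nu$. This pair is in the corresponding class, by (1). Different blocks are orthogonal. For every $k$, the chi-square divergence of the mixture from $\nu^{\otimes n}$ is therefore

$$\mathbb E(1+\langle f,f'\rangle)^{n-k}-1\le K^{-1}\max_r e^{n^2\rho^4/d}\le K^{-1}(\log n)^{Cc_0}\to0,$$

where $f'$ is an independent copy of $f$. The two extreme values of $k$ in $\mathcal T_n$ are thus asymptotically indistinguishable. ∎

We have not determined the adaptive risk when $\Lambda_n$ is a large constant multiple of $\log\log n$.

**Confidence intervals**  Fix $x>0$. In the second pass, take the smallest interval containing $\{i_t,i_t+1\}$ for every rank $t$ with $U_t\ge\max_sU_s-x$. Under the assumptions of Theorem 3, it covers $k$ with probability at least $(1-e^{-x})^2-o(1)$, and has length $O_{\mathbb P}(1/J_n(m_k))$, uniformly over the class.

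Indeed, for fixed $p\in(0,1)$ and large $n$, the process $Z_t^p$ of Lemma 6 is a supermartingale on each of the two independent sides. Ville's inequality and $p\uparrow1$ give the coverage. Every retained rank has $Z_t\ge e^{-x}$, so $2I|t-t_0|/9\le x+\log Y$, which gives the length. This is a learned version of the likelihood-ratio sets of Siegmund [11].

**Related works**  The closest results concern Gaussian mean changes. Korostelev and Lepski [12] found a fast and a slow localization regime in growing dimension. Fischer and Picard [13] studied Sobolev constraints and adaptive dimension reduction, with rates up to a logarithmic factor. The trade-off in Lemma 2(i) also appears, up to constants, in likelihood-free hypothesis testing [14]. We therefore do not claim the existence of two regimes as new. Our contribution is the exact risk throughout both regimes and their transition, the filter (4), and its adaptive use with an unknown underlying law.

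Ritov [15] studied efficient localization between fixed unknown distributions. Nonparametric localization rates appear in [16, 17], and for kernel least-squares segmentation in [18]. Spectrally regularized kernel two-sample tests, with minimax separation rates, are developed in [19]. Training a classifier on the two ends of a series is used in [20], and score-based confidence intervals are studied in [21].

Gaussian least favourable priors on ellipsoids go back to [2]. The Brownian limit and its Bayes estimator are from [4]. Proposition 8(ii) adapts Spokoiny's argument for adaptive testing [22].

## 7 Conclusion

For small changes in a kernel ellipsoid, under (A1), (B1) and (B2), one number determines the best possible localization error whenever $nJ\to\infty$. It is the part $J$ of the energy of the change that can be learned from the sample. A suitably filtered kernel Fisher discriminant extracts all of it, and its filter and kernel can be chosen from the data under the conditions of Theorem 3. Dependent observations, multiple changes and source exponents $r\le1/2$ remain open.

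## References

[1] Z. Harchaoui, F. Bach, and É. Moulines. Kernel change-point analysis. In *Adv. NIPS*, 2008.

[2] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16, 1980.

[3] M. S. Ermakov. Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.*, 35, 1990.

[4] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[5] H. Rubin and K.-S. Song. Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. *Ann. Statist.*, 23, 1995.

[6] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[7] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

[8] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 127, 2017.

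[9] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015, Chapter 7.

[10] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33, 2005.

[11] D. Siegmund. Confidence sets in change-point problems. *Int. Statist. Rev.*, 56, 1988.

[12] A. Korostelev and O. Lepski. On a multi-channel change-point problem. *Math. Methods Statist.*, 17, 2008.

[13] A. Fischer and D. Picard. On change-point estimation under Sobolev sparsity. *Electron. J. Statist.*, 14, 2020.

[14] P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126.

[15] Y. Ritov. Asymptotic efficient estimation of the change point with unknown distributions. *Ann. Statist.*, 18, 1990.

[16] L. Dümbgen. The asymptotic behavior of some nonparametric change-point estimators. *Ann. Statist.*, 19, 1991.

[17] O. H. Madrid Padilla, Y. Yu, D. Wang, and A. Rinaldo. Optimal nonparametric change point detection and localization. arXiv:1905.10019.

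[18] D. Garreau and S. Arlot. Consistent change-point detection with kernels. *Electron. J. Statist.*, 12, 2018.

[19] O. Hagrass, B. K. Sriperumbudur, and B. Li. Spectral regularized kernel two-sample tests. *Ann. Statist.*, 52, 2024.

[20] R. Kanrar, F. Jiang, and Z. Cai. Model-free change-point detection using AUC of a classifier. arXiv:2404.06995.

[21] R. Hore and A. Ramdas. Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. arXiv:2611.07399.

[22] V. G. Spokoiny. Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 24, 1996.
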